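\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{An elementary proof of asymptotic normality for a nonparametric test of spatial trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parametric model for a spatial trend can be checked by smoothing its residuals and integrating their square. \citet{MFCF} stated a central limit theorem for this statistic under a fixed design and local alternatives, and derived it from a limit theorem for dependent $U$-statistics. The present work gives a short direct proof, in which blocks of errors are replaced by Gaussian vectors and the resulting quadratic form is diagonalized. The only result on dependent variables that it uses is Davydov's covariance inequality. The theorem is false as printed: its variance and centering are incorrect, and its condition on the parametric fit is insufficient. Counterexamples are provided, and the corrected theorem is proved in every dimension and for the whole original range of bandwidths.
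\end{abstract}
\textit{Keywords:} Spatial trend, Goodness-of-fit test, Quadratic form, Strong mixing, Lindeberg method

\section{Introduction}

Geostatistical models split an observed field into a deterministic trend and a correlated error, and the trend is often given a simple parametric form. For independent data, \citet{HM} proposed checking such a form through the $L_2$-norm of the smoothed residuals. With a fixed design on the line and moving-average errors, the limit law of a statistic of this type was obtained by \citet{GV} and extended to fixed alternatives by \citet{BD}. Spatially correlated errors were treated by \citet{MOFC} for random locations, and by \citet{MFCF} for fixed locations. This note concerns Theorem~1 of the last paper, which will be called the source. All references to it are to the arXiv version of February 2020; the later journal version has not been compared.

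The proof in the source separates the diagonal and off-diagonal parts of a quadratic form and approximates their moments by multiple integrals. It takes one limit from \citet{Liu}, states the variance without derivation, and obtains normality from the theorem of \citet{Kim13} on reduced $U$-statistics. Related general theorems are given by \citet{GH} and \citet{Kim11}. We know of no other proof of the result.

The printed statement cannot be proved, because it fails even for independent Gaussian errors on a regular grid. We therefore prove a corrected statement. It has the same statistic, local alternatives, shift under the alternative, kernels, bandwidths and mixing condition. The centering and variance are changed. The design, which the source leaves unspecified, receives explicit conditions, and the parametric family is required to be Lipschitz in its parameter.

The simplification comes from keeping the quadratic form $\eps'A\eps$ whole. Its mean and variance are then two traces, and its normality follows from bounds on the entries and the row sums of $A$. These bounds are immediate for Nadaraya--Watson weights. No $U$-statistic theory, martingale limit theorem or coupling is needed, and the explicit mean and variance come from a single application of dominated convergence. The ingredients are classical: the blocks of \citet{Bern} and the replacement method of \citet{Lind}. Replacement was applied to polynomial forms by \citet{Rotar}, to general smooth functions by \citet{Chat}, and to sums of dependent blocks by \citet{BDLR}.

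Section~\ref{sec:inf} introduces the statistic, the assumptions and the theorem. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:disc} some closing remarks. The proof is in the Appendix.

\section{Inference for spatial trends}\label{sec:inf}

Let $D\subset\mathbb R^d$ be compact, with boundary of measure zero. At fixed locations $\bs_1,\dots,\bs_n\in D$, which may depend on $n$, one observes
\[
Z_i=m(\bs_i)+\eps_i,\qquad \E\eps_i=0,\qquad
\Sigma_{ij}=\Cov(\eps_i,\eps_j)=\sigma^2\rho_n(\bs_i-\bs_j),
\]
where $\rho_n$ is a continuous correlation function. The null hypothesis is that $m$ belongs to a family $\{m_\beta:\beta\in\mathcal B\}$, with $\mathcal B\subset\mathbb R^p$ compact. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$.

\subsection{The test statistic}

Let $\hat\beta$ be an estimator of $\beta$, $K$ a kernel, $\bH$ a bandwidth matrix with determinant $|\bH|$, and $w$ a weight function. Write $K_\bH(\bs)=|\bH|^{-1}K(\bH^{-1}\bs)$ and $S=\{\bs\in D:w(\bs)\ne0\}$. The Nadaraya--Watson weights are
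\[
W_i(\bs)=\frac{K_\bH(\bs_i-\bs)}{n\hat f(\bs)},\qquad
\hat f(\bs)=\frac1n\sum_{j=1}^nK_\bH(\bs_j-\bs),\qquad \bs\in S,
\]
and we set $W_i=w=0$ outside $S$. The statistic is
\[
T_n=n|\bH|^{1/2}\int\Big[\sum_{i=1}^nW_i(\bs)\{Z_i-m_{\hat\beta}(\bs_i)\}\Big]^2w(\bs)\,d\bs .
\]
It is the quadratic form in the residuals whose matrix $A$ has entries
\[
a_{ij}=n|\bH|^{1/2}\int W_i(\bs)W_j(\bs)w(\bs)\,d\bs .
\]

\subsection{Trend model assessment}

Consider trends $m=m_{\beta_0}+c_ng$, where $c_n=n^{-1/2}|\bH|^{-1/4}$ and $g$ is bounded. The choice $g=0$ gives the null hypothesis. The assumptions of the source are as follows.

\begin{enumerate}[({A}1)]
\item $m$ is of class $C^2$.
\item $w$ is of class $C^1$ on $D$.
\item $n\int|\rho_n|\le C$ and $n\int\rho_n\to\rho_c$. Moreover, $n\int_{\|\bs\|\ge\epsilon_n}|\rho_n|\to0$ whenever $n^{1/d}\epsilon_n\to\infty$.
\item $\Cov(\eps_i\eps_j,\eps_k\eps_l)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$ for all $i,j,k,l$.
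\item The errors have moments of all orders and are geometrically strongly mixing.
\item $K$ is a spherically symmetric $C^2$ density supported in the unit ball.
\item $K$ is Lipschitz.
\item $\bH$ is symmetric and positive definite, $\bH\to0$, $n|\bH|\lambda_{\min}^2(\bH)\to\infty$, and $\lambda_{\max}(\bH)/\lambda_{\min}(\bH)\le C$.
\end{enumerate}

Since the errors form a triangular array, the bounds in (A5) are understood to be uniform in $n$ and in the location. For index sets $I,J$, let $\alpha(I,J)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(\eps_i:i\in I)$ and $F\in\sigma(\eps_j:j\in J)$. Either of the following meanings of mixing is allowed.
\begin{enumerate}[(i)]
\item \emph{As a sequence}, which is the wording of the source: $\alpha(\{j\le i\},\{j\ge i+k\})\le Ce^{-ck}$. The numbering need not be related to the geometry.
\item \emph{As a field}: every cube of side $n^{-1/d}$ contains at most $C$ locations, and $\alpha(I,J)\le C(\#I+\#J)^Ce^{-cr}$ when the locations in $I$ and $J$ are at least $rn^{-1/d}$ apart.
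\end{enumerate}

Let $K^{(j)}$ be the $j$-fold convolution of $K$, and put $b_{1\bH}=\int(K_\bH*g)^2w$, with $g$ extended by zero outside $D$. The source assumes in addition that $\sup_{\bs}|m_{\hat\beta}(\bs)-m_{\beta_0}(\bs)|=O_p(n^{-1/2})$, and asserts that
\begin{equation}\label{printed}
V^{-1/2}(T_n-b_{0\bH}-b_{1\bH})\to_{\mathcal L}N(0,1)
\end{equation}
whenever $0<V<\infty$, where
\[
b_{0\bH}=|\bH|^{-1/2}\sigma^2K^{(2)}(\mathbf 0)(1+\rho_c)\int w,\qquad
V=\sigma^4K^{(4)}(\mathbf 0)(1+\rho_c+2\rho_c^2)\int w^2 .
\]

The corrected theorem does not use (A3). It uses the following conditions, the last two only for evaluating constants.

\begin{enumerate}[({B}1)]
\item $\hat f\ge c$ on $S$ for all large $n$.
\item $\hat\beta-\beta_0=O_p(n^{-1/2})$, and $\sup_{\bs}|m_{\beta_1}(\bs)-m_{\beta_2}(\bs)|\le C\|\beta_1-\beta_2\|$.
\item For each interior point $\bs$ of $D$ and each continuous $\phi$ with compact support,
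\[
(n|\bH|)^{-1}\sum_i\phi(\bH^{-1}(\bs_i-\bs))\to\int\phi .
\]
\item $\sum_{j\ne i}\rho_n(\bs_i-\bs_j)\to\rho_*$, uniformly for $\bs_i$ in compact subsets of the interior of $D$. Moreover, for some $\epsilon_n=o(\lambda_{\min}(\bH))$,
\[
\max_i\sum_{j:\|\bs_i-\bs_j\|\ge\epsilon_n}|\rho_n(\bs_i-\bs_j)|\to0 .
\]
\end{enumerate}

Condition (B1) keeps the denominator of the smoother away from zero, and (B3) says that the design is asymptotically uniform with density one. The source uses both tacitly when it replaces sums by integrals. For a linear family with bounded, linearly independent regressors, (B2) is equivalent to the condition on $m_{\hat\beta}$ in the source. Condition (B4) is the counterpart of (A3) with sums over the design in place of integrals.

\begin{theorem}\label{thm}
Assume \textnormal{(A1), (A2), (A4)--(A8), (B1)} and \textnormal{(B2)}. Let $b_n=\tr(A\Sigma)$ and $V_n=2\tr\{(A\Sigma)^2\}$.
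\begin{enumerate}[(a)]
\item If $\liminf V_n>0$, then
\[
V_n^{-1/2}(T_n-b_n-b_{1\bH})\to_{\mathcal L}N(0,1).
\]
\item Under \textnormal{(B3)} and \textnormal{(B4)},
\begin{align*}
|\bH|^{1/2}b_n&\to\sigma^2K^{(2)}(\mathbf 0)(1+\rho_*)\int w,\\
V_n&\to V_*=2\sigma^4K^{(4)}(\mathbf 0)(1+\rho_*)^2\int w^2 .
\end{align*}
Hence \textnormal{(a)} holds with $V_*$ in place of $V_n$ whenever $V_*>0$.
\item Let $n=q^d$, and let the locations be the centers of the cubes of side $1/q$ that tile $D=[0,1]^d$. Suppose that $w$ vanishes near the boundary and that $\sum_\bk\|\bk\|^2|\rho_n(\bk/q)|\le C$, where $\bk$ runs over the integer vectors with $\|\bk\|_\infty<q$. Then, with $\rho_{*n}=\sum_{\bk\ne\mathbf 0}\rho_n(\bk/q)$,
\[
b_n=|\bH|^{-1/2}\sigma^2K^{(2)}(\mathbf 0)(1+\rho_{*n})\int w
+O\big(|\bH|^{-1/2}(n|\bH|)^{-2/d}\big).
\]
For $d\le2$ the remainder tends to zero, so the leading term may replace $b_n$ in \textnormal{(a)}.
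\end{enumerate}
\end{theorem}

In the setting of (c), conditions (B1) and (B3) follow from Riemann sums, and (B4) amounts to $\rho_{*n}\to\rho_*$. The summability condition in (c) is automatic under (A5)(ii), by inequality \eqref{dav} below. Thus, on a grid in the line or the plane, \eqref{printed} becomes true once $\rho_c$ is replaced by $\rho_{*n}$ in the centering and $1+\rho_c+2\rho_c^2$ by $2(1+\rho_*)^2$ in the variance.

\section{Counterexamples to the printed statement}\label{sec:ex}

Unless stated otherwise, $d=1$, the design is the grid of Theorem~\ref{thm}(c), and $\bH=h=n^{-1/5}$. The weight $w\ge0$ is not identically zero and vanishes near the boundary. The errors are Gaussian with $\sigma=1$, the true trend is zero, and the fit is the sample mean truncated to $\mathcal B=[-1,1]$. Assumptions (A1)--(A8) hold in every example.

\subsection{The variance}

Take $\rho_n(s)=(1-n^2|s|)_+$. The errors are independent and $\rho_c=\rho_{*n}=0$. By Theorem~\ref{thm}, the left side of \eqref{printed} converges to $N(0,2)$. The missing factor $2$ is present in \citet{HM}.

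\subsection{The centering}

Take $\rho_n(s)=(1-n|s|/\tau)_+$ with $0<\tau\le1$. The errors are again independent, so the law of $T_n$ does not depend on $\tau$. However, $\rho_c=\tau$, and the values of $b_{0\bH}$ for $\tau=1/2$ and $\tau=1$ differ by a quantity tending to infinity. This refutes \eqref{printed} without any use of Theorem~\ref{thm}.

The exponential model $\rho_n(s)=e^{-\nu n|s|}$ fails too. Its errors form an AR(1) sequence, and
\[
\rho_*=\frac{2}{e^\nu-1}<\frac2\nu=\rho_c ,
\]
so the left side of \eqref{printed} tends to $-\infty$ in probability. If $\nu$ is replaced by $\nu+1/\log n$, then $h^{-1/2}|\rho_{*n}-\rho_*|\to\infty$. Hence $\rho_{*n}$ cannot in general be replaced by its limit in the centering.

For $d\ge3$, the remainder in Theorem~\ref{thm}(c) need not vanish. Take $\bH=h\mathbf I_d$ with $h=n^{-1/(d+2)}\log n$. Compare independent errors with errors whose correlation is $1/2$ at the lags $\pm\mathbf e_1/q$ and zero at all other nonzero lags; products of triangular correlation functions give both. By \eqref{lag} below and a Riemann sum for $\int(\partial_1K)^2$, the two values of $b_n/(1+\rho_{*n})$ differ by the exact order $h^{-d/2}(qh)^{-2}$, which tends to infinity. The closed form assigns them the same value. In these dimensions the exact centering $b_n$ is therefore needed to cover all of (A8).

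\subsection{The parametric fit}

Uniform $\sqrt n$-consistency of $m_{\hat\beta}$ is not enough, even with the correct constants. Take independent errors and $\mathcal B=\{0,1,1/2,1/3,\dots\}$. Let $m_0=0$, and let $m_{1/k}$ enumerate the polynomials with rational coefficients. By the Weierstrass theorem, $\hat\beta$ can be chosen so that
\[
\sup|m_{\hat\beta}|\le2n^{-1/2},\qquad
\big|m_{\hat\beta}(s_i)-n^{-1/2}\operatorname{sign}(AZ)_i\big|\le n^{-1}\quad\text{for all }i .
\]
Here $Z=\eps$. With $\Lambda_n=n^{-1/2}\sum_i|(A\eps)_i|$, the bounds \eqref{A} below give
\[
T_n-b_n=(\eps'A\eps-b_n-2\Lambda_n)+o_p(1).
\]
The term in parentheses is bounded in $L_2$ and has mean $-2\E\Lambda_n$. Again by \eqref{A},
\[
\E\Lambda_n=\sqrt{2/\pi}\;n^{-1/2}\sum_i\Big(\sum_ja_{ij}^2\Big)^{1/2}\ge c\sum_{i,j}a_{ij}^2=cV_n/2 .
\]
As $V_n\to V_*>0$, every limit law of $T_n-b_n$ has negative mean. Some regularity of the family, such as (B2), is thus required.

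\section{Discussion}\label{sec:disc}

The constant $\rho_c$ belongs to random designs. It is the limiting expectation of $\sum_{j\ne i}\rho_n(\bs_i-\bs_j)$ when the other locations are drawn uniformly from a domain of unit volume. Under (A3) the correlation varies on the scale of the grid spacing, so on a fixed grid this sum is not approximated by an integral.

Part (a) uses neither a uniform design nor stationarity, and so it also covers a nugget effect. Its proof needs (A4) only for the inequality $\Var(\eps'M\eps)\le C\|M\|_F^2$. That inequality remains true if the fourth cumulants satisfy $\max_{i,j}\sum_{k,l}|\kappa_{ijkl}|\le C$, because they add at most $\sum_{i,j}M_{ij}^2\sum_{k,l}|\kappa_{ijkl}|$ to the variance. In particular, the theorem holds for independent non-Gaussian errors satisfying (A5). Inequalities of this kind for weakly dependent sequences are studied by \citet{Yas}.

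\section*{Appendix. Proof of the main theorem}

For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For a random variable, $\|\cdot\|_r$ is the $L_r$-norm. Put $\eta=|\bH|^{1/2}$. Since $\lambda_{\min}^d(\bH)\le|\bH|$, (A8) gives $\eta\to0$ and $n\eta^2\ge n^{2/(d+2)}$ for large $n$.

By (B1), $0\le W_i\le C/(n\eta^2)$ and $\int W_i\le C/n$, while $\sum_iW_i\le1$. Therefore
\begin{equation}\label{A}
|a_{ij}|\le\frac{C}{n\eta},\qquad \sum_j|a_{ij}|\le C\eta,\qquad \sum_ja_{ij}^2\le\frac Cn ,
\end{equation}
the third bound being the product of the first two. In particular, $\|A\|\le C\eta$ and $\|A\|_F\le C$.

Davydov's inequality \citep[Corollary~A.2]{HH} states that real variables $X$ and $Y$, measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, satisfy
\begin{equation}\label{dav}
|\Cov(X,Y)|\le8\alpha^{1/4}\|X\|_2\|Y\|_4 .
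\end{equation}
Under either form of (A5), it yields $\max_i\sum_j|\Sigma_{ij}|\le C$, so $\|\Sigma\|\le C$. By (A4), for every symmetric matrix $M$ and every vector $\mathbf a$,
\begin{equation}\label{var}
\Var(\eps'M\eps)=2\tr\{(M\Sigma)^2\}\le C\|M\|_F^2,\qquad \|\mathbf a'\eps\|_4\le C\|\mathbf a\| .
\end{equation}
The second bound follows from the first with $M=\mathbf a\mathbf a'$. In particular, $V_n\le C$.

\begin{proof}[Proof of (a)]
\emph{Step 1: removing the trend.} Let $\bg$ and $\bv(\theta)$ have coordinates $c_ng(\bs_i)$ and $(m_{\beta_0+\theta/\sqrt n}-m_{\beta_0})(\bs_i)$, and put $\bv=\bv(\sqrt n(\hat\beta-\beta_0))$. Then
\[
T_n=(\eps+\bg-\bv)'A(\eps+\bg-\bv).
\]
The function $g$ is continuous by (A1), being a multiple of the difference between the trends for two sample sizes. By bounded convergence, both $\bg'A\bg=\int\{\sum_iW_ig(\bs_i)\}^2w$ and $b_{1\bH}$ tend to $\int g^2w$.

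The coordinates of $\bg$ and $\bv$ are uniformly $O((n\eta)^{-1/2})$ and $O_p(n^{-1/2})$, and $\sum_{i,j}|a_{ij}|\le Cn\eta$. Hence $\bv'A\bv=O_p(\eta)$ and $\bg'A\bv=O_p(\eta^{1/2})$.

For nonrandom $\bx$ we have $\E(\bx'A\eps)^2\le C\eta^2\|\bx\|^2$. Thus $\bg'A\eps=O_p(\eta^{1/2})$, and $\|\bv(\theta)'A\eps\|_2\le C\eta\|\theta\|$ for each admissible $\theta$. The map $\theta\mapsto\bv(\theta)'A\eps$ has Lipschitz constant at most $Cn^{-1/2}\sum_i|(A\eps)_i|$, whose mean is bounded by \eqref{A} and \eqref{var}. Taking finite nets shows that this map is $o_p(1)$ uniformly on bounded sets. By (B2), $\bv'A\eps=o_p(1)$. Altogether,
\[
T_n=\eps'A\eps+b_{1\bH}+o_p(1).
\]
It now suffices to prove, for each fixed real $t$, that
\begin{equation}\label{cf}
\E\exp\{\ii t(\eps'A\eps-b_n)\}=\exp(-t^2V_n/2)+o(1),
\end{equation}
and to apply L\'evy's continuity theorem along subsequences on which $V_n$ converges. From here on, constants may depend on $t$.

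\medskip
\emph{Step 2: forming blocks.} Let $\ell=\lceil\log^2n\rceil$. Under (A5)(i), alternately keep $\ell^2$ consecutive indices and discard $\ell$. Under (A5)(ii), keep the locations in a lattice of cubes of side $\ell^2n^{-1/d}$, separated by corridors of width $\ell n^{-1/d}$, and discard those in the corridors. In both cases $O(n/\ell)$ indices are discarded. The rest form at most $n$ blocks $I_1,I_2,\dots$, each of size at most $L=C\ell^{2d}$, with
\[
\alpha(I_1\cup\dots\cup I_{k-1},I_k)\le\alpha_n:=Cn^Ce^{-c\ell}.
\]
Note that $\alpha_n$ tends to zero faster than any power of $n$.

Setting the discarded rows and columns of $A$ to zero preserves \eqref{A}, and changes $A$ by $O(\ell^{-1/2})$ in Frobenius norm. It therefore changes $V_n$ by $o(1)$ and, by \eqref{var}, changes the centered form $\eps'A\eps-\tr(A\Sigma)$ by $o(1)$ in $L_2$. So in proving \eqref{cf} we may delete the discarded coordinates.

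\medskip
\emph{Step 3: replacing the blocks.} Let $\Sigma_0$ be the block-diagonal part of $\Sigma$, and let $\zeta\sim N(\mathbf 0,\Sigma_0)$ be independent of $\eps$. Since $\|\Sigma_0\|\le\|\Sigma\|$, the bounds \eqref{var} hold for $\zeta$ too. Put $F(\bx)=\exp(\ii t\,\bx'A\bx)$.

Let $\bx_k$ equal $\eps$ on the blocks before $I_k$, zero on $I_k$, and $\zeta$ on the later blocks. Let $\eps^{(k)}$ and $\zeta^{(k)}$ equal $\eps$ and $\zeta$ on $I_k$, and zero elsewhere. Then
\[
F(\eps)-F(\zeta)=\sum_k\big\{F(\bx_k+\eps^{(k)})-F(\bx_k+\zeta^{(k)})\big\}.
\]
Fix $k$, write $\bx=\bx_k$, and let $\by$ be either $\eps^{(k)}$ or $\zeta^{(k)}$. With $U=2\by'A\bx$ and $R=\by'A\by$, Taylor's formula gives
\begin{equation}\label{taylor}
F(\bx+\by)=F(\bx)\big(1+\ii tU+\ii tR-\tfrac12t^2U^2\big)+O\big(|U|^3+|UR|+R^2\big).
\end{equation}
By \eqref{A} and \eqref{var}, applied separately to the two parts of $\bx$, we have $\|(A\bx)_i\|_4\le Cn^{-1/2}$. Since $\|y_i\|_{12}\le C$, H\"older's inequality gives
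\[
\|U\|_3\le CLn^{-1/2},\qquad \|R\|_2\le CL^2/(n\eta).
\]
The remainder in \eqref{taylor} thus has expectation at most $CL^4n^{-3/2}\eta^{-1}$.

The main term in \eqref{taylor} is a sum of $O(L^2)$ products $G(\bx)P(\by)$, where $\|G(\bx)\|_2\le C$ and $P(\by)$ is $1$, $y_i$ or $y_iy_j$. The value of $\E P(\by)$ is the same for both choices of $\by$. For $\by=\zeta^{(k)}$, the two factors are independent. For $\by=\eps^{(k)}$, their covariance is unchanged if $G(\bx)$ is replaced by $\E\{G(\bx)\mid\eps\}$, which depends only on the earlier blocks. By \eqref{dav}, applied to real and imaginary parts, that covariance is $O(\alpha_n^{1/4})$. Summing over $k$,
\[
|\E F(\eps)-\E F(\zeta)|\le CL^4(n\eta^2)^{-1/2}+CnL^2\alpha_n^{1/4}\to0 .
\]

\emph{Step 4: the Gaussian form.} The eigenvalues $\mu_j$ of $\Sigma_0^{1/2}A\Sigma_0^{1/2}$ satisfy $\max_j|\mu_j|\le C\eta$. By \eqref{dav}, the entries of $\Sigma-\Sigma_0$ are $O(\alpha_n^{1/4})$. Hence $\sum_j\mu_j=b_n+o(1)$ and $2\sum_j\mu_j^2=V_n+o(1)$. Diagonalizing,
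\[
\E F(\zeta)=\prod_j(1-2\ii t\mu_j)^{-1/2}
=\exp\Big\{\ii t\sum_j\mu_j-t^2\sum_j\mu_j^2+O(\eta)\Big\}.
\]
Together with Step 3, this proves \eqref{cf}.
\end{proof}

\begin{proof}[Proof of (b)]
Obtain $\tilde\Sigma$ from $\Sigma$ by setting to zero the entries with $\|\bs_i-\bs_j\|\ge\epsilon_n$. By (B4), the absolute row sums of $\Sigma-\tilde\Sigma$ tend to zero uniformly. By \eqref{A}, using $\tilde\Sigma$ therefore changes $\eta b_n$ and $V_n$ by $o(1)$. Define
\[
\Gamma_n(\bs,\bu)=n\eta^2\sum_{i,j}W_i(\bs)\tilde\Sigma_{ij}W_j(\bs+\bH\bu).
\]
The definition of $A$ and a change of variables give
\begin{align*}
\eta\tr(A\tilde\Sigma)&=\int\Gamma_n(\bs,\mathbf 0)w(\bs)\,d\bs,\\
\tr\{(A\tilde\Sigma)^2\}&=\iint\Gamma_n(\bs,\bu)^2w(\bs)w(\bs+\bH\bu)\,d\bu\,d\bs .
\end{align*}
The bounds on the weights and on the row sums of $\Sigma$ give $|\Gamma_n|\le C$. Also, for large $n$, $\Gamma_n$ vanishes when $\|\bu\|>3$.

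Fix $\bu$ and a point $\bs\in S$ interior to $D$, and put $\bz_i=\bH^{-1}(\bs_i-\bs)$. By (B3), $\hat f(\bs)$ and $\hat f(\bs+\bH\bu)$ tend to one. If $\tilde\Sigma_{ij}\ne0$, then $\|\bz_i-\bz_j\|\le\epsilon_n/\lambda_{\min}(\bH)\to0$. So (A7) and (B4) give
\[
\sum_j\tilde\Sigma_{ij}K(\bz_j-\bu)=\sigma^2(1+\rho_*)K(\bz_i-\bu)+o(1),
\]
uniformly over the $i$ with $K(\bz_i)\ne0$. Using (B3) again,
\[
\Gamma_n(\bs,\bu)=\frac{\sigma^2(1+\rho_*)}{n\eta^2}\sum_iK(\bz_i)K(\bz_i-\bu)+o(1)\to\sigma^2(1+\rho_*)K^{(2)}(\bu).
\]
Both limits follow by dominated convergence, since $\int(K^{(2)})^2=K^{(4)}(\mathbf 0)$.
\end{proof}

\begin{proof}[Proof of (c)]
Put $\delta=(n\eta^2)^{-1/d}$, the order of the grid spacing relative to the bandwidth. Extend the grid to the whole lattice, index it by $\mathbb Z^d$, and write $K_{\mathbf j}=K(\bH^{-1}(\bs_{\mathbf j}-\bs))$. For large $n$ and all $\bs\in S$, the added points have $K_{\mathbf j}=0$. Hence
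\begin{equation}\label{lag}
\eta b_n=\int\frac{\sigma^2w(\bs)}{n\eta^2\hat f(\bs)^2}\sum_\bk\rho_n(\bk/q)
\Big\{\sum_{\mathbf j}K_{\mathbf j}^2-\frac12\sum_{\mathbf j}(K_{\mathbf j}-K_{\mathbf j+\bk})^2\Big\}\,d\bs .
\end{equation}
The last sum has $O(n\eta^2)$ nonzero terms, each at most $C\|\bk\|^2\delta^2$ by (A7). The midpoint rule for the $C^2$ functions $K$ and $K^2$ gives, uniformly on $S$,
\[
\hat f(\bs)=1+O(\delta^2),\qquad \frac1{n\eta^2}\sum_{\mathbf j}K_{\mathbf j}^2=K^{(2)}(\mathbf 0)+O(\delta^2).
\]
Substituting in \eqref{lag} proves the expansion, with remainder $O(\delta^2/\eta)$. Finally, (A8) gives $n|\bH|^{1+2/d}\to\infty$, so $\delta^2/\eta=o(|\bH|^{4/d^2-1/2})$. This tends to zero when $d\le2$.
\end{proof}

\end{document}
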